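# Finite-Horizon Fisher Memory from One Telescoping Identity

Claude

*Autonomous unpublished manuscript*

*A short proof of the Cesàro–commutant limit and its error certificate*

## Abstract

A noisy linear recurrence whose positive and negative powers are bounded eventually shares its Fisher information evenly among past inputs. Lee proved this in 2026, identified the limit of the Fisher memory matrix $M_n$, and bounded the finite-horizon error. We give a simpler, self-contained proof of these results at full strength.

A dimension count splits the one-step noise covariance as $I=G+Y-WYW^\top$, with $WGW^\top=G$. The accumulated noise then telescopes, and the information at every lag lies between $G^{-1}/(n+\tau)$ and $G^{-1}/(n-\tau)$ for a constant $\tau$. The same splitting gives the similarity to an orthogonal matrix and the commutant formula. The limit theorem needs no Jordan form, no eigenvalues of $W$, no subsequence and no quoted convergence theorem.

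The method also sharpens the error estimate. In dimension $N$, with eigenvalue separation $\Delta$, the error in $M_n$ is at most $4N^2/(n\Delta)^2$ at every horizon, whatever the conditioning of $W$. The order $n^{-2}$ is optimal.

## 1. Introduction

A lossless recurrence keeps every input, and it keeps all of its noise as well. What can be recovered about one input therefore depends on how the noise accumulates. We show that a single linear equation describes this accumulation at every horizon.

Ganguli, Huh and Sompolinsky [2] measured the memory of a stable linear carrier by the Fisher information that its state holds about past inputs. Lee [1] studied the finite-horizon version for bi-power-bounded carriers, which have no stationary noise covariance. The main theorem of that paper, Theorem 3.3b, gives the limit of the directional memory matrix and shows that each lag asymptotically carries a $1/n$ share of it. It comes with uniform tail bounds (Theorem 3.3a) and an error certificate (§3.4).

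Lee offers two routes to the limit. One quotes Gehér's convergence theorem for Cesàro means [3], which is proved through the Jordan form. The other builds an orthogonal model from a convergent subsequence of one average, then evaluates a second average by spectral decomposition. We solve for the invariant covariance first, and read convergence from an exact formula.

The paper has three parts:

- **Limit theorem.** Rank–nullity and a telescoping sum prove all of Theorem 3.3b of [1], including the classical facts that it uses. The whole proof is §3.1, §3.2 and Appendix A.2.
- **Tail bounds and certificate.** The same formulas give Lee's two quantitative statements, with constants that are no larger.
- **Second-order convergence.** Telescoping once more improves the rate for $M_n$ from $n^{-1}$ to $n^{-2}$. The first two parts do not depend on this addition.

The tools are classical and are credited before §3.3. Our contribution is to apply them in the original coordinates and in the positive-semidefinite order, where one equation replaces several separate constructions. Section 4 compares the proofs.

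## 2. Setting and notation

The state $x_t\in\mathbb R^N$ obeys $x_{t+1}=Wx_t+vs_t+z_t$ from $x_0=0$. Here $s_t$ is a scalar input, $v$ is a unit write direction, and the $z_t$ are independent standard Gaussian vectors. For $0\le k<n$ put
$$
C_n=\sum_{j=0}^{n-1}W^j(W^j)^\top,\qquad
F_{n,k}=(W^k)^\top C_n^{-1}W^k,\qquad
M_n=\sum_{k=0}^{n-1}F_{n,k}.
$$
The Fisher information in $x_n$ about the input at lag $k$ is $J_n(k;v)=v^\top F_{n,k}v$.

**Definition (bi-power-bounded).** Throughout, $W$ is real and invertible, and both constants $K_\pm=\sup_{j\ge0}\|W^{\pm j}\|_2$ are finite. We write $K=\max(K_+,K_-)$.

**The covariance map.** On the space of real symmetric matrices define
$$
TX=WXW^\top .
$$
Each power $T^j$, $j\in\mathbb Z$, preserves the positive-semidefinite order $\preceq$ and satisfies $\|T^jX\|_2\le K^2\|X\|_2$. Since $W^j$ and its inverse have norm at most $K$,
$$
K^{-2}I\preceq T^jI\preceq K^2I\qquad(j\in\mathbb Z).\tag{1}
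$$

**Facts used.** The limit theorem uses rank–nullity and two properties of positive-definite matrices: they have square roots, and inversion reverses their order.

## 3. Exact lag-wise geometry

### 3.1 Window identity

The inverse of $F_{n,k}$ is $W^{-k}C_n(W^{-k})^\top=T^{-k}C_n$. Hence
$$
F_{n,k}^{-1}=\sum_{j=-k}^{n-k-1}T^jI.\tag{2}
$$
Changing the lag slides a window of length $n$ along one orbit of $T$.

### 3.2 Splitting the noise

**Proposition 3.2 (invariant splitting).** There are real symmetric matrices $G$ and $Y$ with
$$
\boxed{I=G+Y-TY,\qquad TG=G.}\tag{3}
$$
In every solution, $G=\lim_n C_n/n$ and $G\succ0$.

*Proof.* Suppose that $X$ lies in both the kernel and the range of $1-T$, say $X=U-TU$. Then $nX=\sum_{j<n}T^jX=U-T^nU$ is bounded in $n$, so $X=0$. By rank–nullity, the kernel and the range together span the symmetric matrices. This gives (3).

Summing the images of (3) under $T^0,\dots,T^{n-1}$ gives $C_n=nG+Y-T^nY$. Thus $C_n/n\to G$, and $G\succeq K^{-2}I$ by (1). $\square$

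Call $\tau\ge0$ an *offset* if (3) has a solution with $\pm Y\preceq\frac\tau2G$. Offsets exist because $G\succ0$. As $T^j$ preserves the order and fixes $G$, we then have $\pm T^jY\preceq\frac\tau2G$ for every $j\in\mathbb Z$.

Now insert (3) into (2). The sum telescopes:
$$
\boxed{F_{n,k}^{-1}=nG+T^{-k}Y-T^{n-k}Y.}\tag{4}
$$
The right side lies between $(n-\tau)G$ and $(n+\tau)G$. For $n>\tau$ and every lag $k$, inversion gives
$$
\boxed{\frac{G^{-1}}{n+\tau}\preceq F_{n,k}\preceq\frac{G^{-1}}{n-\tau}.}\tag{5}
$$
Every input thus competes with $n$ copies of the invariant noise $G$, up to an error of at most $\tau$ copies.

### Classical ingredients

*The splitting.* Writing a vector as a fixed vector plus a telescoping term is the idea of Riesz's proof of the mean ergodic theorem [5]; see also Yosida [6]. Its finite-dimensional form, proved above by counting dimensions, is standard.

*The square root.* Passing from an invariant positive form to an orthogonal model is Sz.-Nagy's construction [4].

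*The identification.* The matrix $G=\lim_nC_n/n$ is the Cesàro asymptotic limit $\mathcal A_C(W^\top)$ studied by Gehér [3]. The observation that its invariance gives all lags the same limit is Lee's [1].

### 3.3 Tail bounds and the limit theorem

The next two theorems are numbered as in [1]. Appendices A.1 and A.2 read them off from the formulas above.

**Theorem 3.3a (uniform tail bounds).** For all $0\le k<n$ and all unit $v$,
$$
\boxed{\frac1{nK^2}\le J_n(k;v)\le\frac{K^2}{n}.}
$$

Lee's statement has $K_+^2K_-^2$ in place of $K^2$. It follows from this one because $K_\pm\ge1$.

**Theorem 3.3b (Cesàro–commutant limit).** The carrier has a real factorization $W=SQS^{-1}$ with $Q$ orthogonal. Given any such factorization, let $A=S^{-1}S^{-\top}$, and let $\bar A$ be the Frobenius-orthogonal projection of $A$ onto the matrices that commute with $Q$. Then $\bar A\succ0$,
$$
\boxed{M_n\longrightarrow M_\infty=\mathcal A_C(W^\top)^{-1}=S^{-\top}\bar A^{-1}S^{-1},}
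$$
and
$$
\boxed{\sup_{\|v\|=1}\ \max_{0\le k<n}\bigl|nJ_n(k;v)-v^\top M_\infty v\bigr|\longrightarrow0.}
$$

### 3.4 The error certificate

By (5), certifying a horizon only requires an explicit offset. If $W=\pm I$, then $\tau=0$ is an offset and every error vanishes. Otherwise $Q$ has at least two distinct eigenvalues. Following [1], define
$$
\Delta=\min_{\lambda\ne\mu}|1-\lambda\bar\mu|,\qquad
\delta_n=\frac{2\|A-\bar A\|_F}{n\Delta},\qquad
\eta_n=\|\bar A^{-1}\|_2\,\delta_n,
$$
where $\lambda,\mu$ range over those eigenvalues. Also put $A_n=n^{-1}\sum_{j<n}Q^jAQ^{-j}$.

**Proposition 3.4 (certificate).** The number $n\eta_n$, which does not depend on $n$, is an offset. Moreover $\|A_n-\bar A\|_F\le\delta_n$, and whenever $\eta_n<1$,
$$
\boxed{\|M_n-M_\infty\|_2\le\frac{\eta_n}{1-\eta_n}\|M_\infty\|_2
\le\|S^{-1}\|_2^2\,\frac{\|\bar A^{-1}\|_2^2\,\delta_n}{1-\eta_n}.}
$$
The same bounds hold with any $nF_{n,k}$ in place of $M_n$.

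The outer inequality is the certificate of [1, §3.4]. Eigenvalues of the carrier first appear here, because the statement is expressed through them.

### 3.5 Second-order convergence

The boundary terms in (4) telescope again when they are summed over lags.

**Proposition 3.5 (conditioning-free rate).** If $W\ne\pm I$, then $2N/\Delta$ is an offset, and for every $n\ge1$,
$$
\boxed{\|M_n-M_\infty\|_2\le\frac{4N^2}{n^2\Delta^2}.}
$$

A horizon much longer than $N/\Delta$ therefore suffices at every lag and in every direction, however non-normal the carrier is.

### 3.6 Two-dimensional sharpness example

Take the quarter-turn member of Lee's elliptic family [1, §3.5], with $c>1$:
$$
W=\begin{pmatrix}0&-\sqrt c\\ 1/\sqrt c&0\end{pmatrix},\qquad
r=\frac{c-1}{c+1},\qquad E=\operatorname{diag}(-1,1).
$$
Then $M_\infty=I+rE$, the number $r$ is an offset, and for odd $n$,
$$
\boxed{F_{n,k}^{-1}=G\bigl(nI+(-1)^krE\bigr),\qquad
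\|M_n-M_\infty\|_2=\frac{r(1-r^2)}{n^2-r^2}.}
$$
The coordinate directions attain both sides of (5). Neither the order $n^{-1}$ for $nF_{n,k}$ nor the order $n^{-2}$ for $M_n$ can be improved in general.

## 4. Implications: what the splitting replaces

| Step | In [1] | Here |
|---|---|---|
| Existence of the Cesàro limit | Gehér's theorem, through the Jordan form, or spectral decomposition of an orthogonal model | Rank–nullity |
| Orthogonal model | Quoted, or built from a subsequential limit of a second average | Square root of the same $G$ |
| Invariance of $G$ | Passage to the limit | Part of (3) |
| Commutant formula | Cancellation between eigenvalue groups | Equation (3) in other coordinates |
| Control of the inverse | Continuity, then an inverse-perturbation bound | Inversion reverses order |

Two choices account for the saving. First, the splitting needs only bounded powers, so it can be made before any orthogonal model exists. The model then comes out of it. Second, errors are measured against $G$. An inequality between multiples of $G$ survives transport by $W$ unchanged and can be inverted exactly. Uniformity over lags and the error bound therefore come from the same line, (5).

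## 5. Limitations

The dimension count requires a finite-dimensional state, as does the theorem being proved. The order in $n$ of Proposition 3.5 is sharp, but we make no such claim for its dependence on $N$. We do not revisit the results of [1] on attainable limits, downstream storage or trained input masks.

## 6. Related work

**Fisher memory.** The Fisher memory curve, the spatial memory matrix and its trace identity come from Ganguli, Huh and Sompolinsky [2]. The closest work is Lee [1], to whom Theorem 3.3b and the original forms of Theorem 3.3a and Proposition 3.4 are due. We know of no proof of Theorem 3.3b besides the two given there. Formulas (4) and (5) and the $n^{-2}$ rate do not appear in that paper.

**Asymptotic limits and Gramians.** Sz.-Nagy [4] obtained invariant forms from Banach limits. Gehér [3] showed that for power-bounded matrices these agree with Cesàro limits, and characterized the limits that occur. His existence proof is Proposition 1 and Theorem 7 of the arXiv version. In continuous time, Belabbas and Chen [10] and Umezu and Sato [11] describe the growth of controllability Gramians by scaling Jordan blocks. Their setting also allows unbounded trajectories.

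**Coboundaries and ergodic rates.** A vector of the form $Y-TY$ is called a coboundary, and its ergodic averages are $O(1/n)$. Badea and Devys [7] review this subject. Cohen and Lin [8] study double coboundaries, a special case of which is used in Appendix A.4. The spectral-gap estimate for $A_n$ is standard; see Aloisio et al. [9, Theorem 2]. Equation (3) is also a matrix analogue of the gain–bias equation for Markov reward processes [12], where the span of the bias plays the role of $\tau$.

## Conclusion

The noise entering a bi-power-bounded carrier is an invariant covariance plus a telescoping term. This places the Fisher information of every lag between two nearby multiples of one matrix. Lee's limit theorem and commutant formula follow directly, and bounding the telescoping term gives the certificate. A second telescoping gives the optimal order of convergence for the total memory.

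## References

1. J. Lee. Finite-horizon Fisher memory in two-sided power-bounded recurrent systems. arXiv:2609.39800 (2026).
2. S. Ganguli, D. Huh, H. Sompolinsky. Memory traces in dynamical systems. *Proc. Natl. Acad. Sci. USA* 105(48):18970–18975 (2008).
3. G. P. Gehér. Characterisation of Cesàro and L-asymptotic limits of matrices. *Linear and Multilinear Algebra* 63(4):788–805 (2015). arXiv:1407.1275.
4. B. Sz.-Nagy. On uniformly bounded linear transformations in Hilbert space. *Acta Sci. Math. (Szeged)* 11:152–157 (1947).
5. F. Riesz. Some mean ergodic theorems. *J. London Math. Soc.* 13:274–278 (1938).
6. K. Yosida. Mean ergodic theorem in Banach spaces. *Proc. Imp. Acad.* 14(8):292–294 (1938).
7. C. Badea, O. Devys. Rochberg's abstract coboundary theorem revisited. arXiv:2209.15124 (2022).
8. G. Cohen, M. Lin. Double coboundaries for commuting contractions. *Pure Appl. Funct. Anal.* 2:11–36 (2017).
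9. M. Aloisio, S. L. de Carvalho, C. R. de Oliveira, E. Souza. On spectral measures and convergence rates in von Neumann's Ergodic Theorem. arXiv:2209.05290 (2022).
10. M.-A. Belabbas, X. Chen. On infinite-horizon minimum energy control. arXiv:2502.17795 (2025).
11. K. Umezu, K. Sato. Infinite-horizon controllability scores for linear time-invariant systems. arXiv:2601.10260 (2026).
12. M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley (1994).

## Appendix A. Proofs

### A.1 Tail bounds

By (1) and (2), $nK^{-2}I\preceq F_{n,k}^{-1}\preceq nK^2I$. Inversion gives Theorem 3.3a. $\square$

### A.2 Limit theorem

*Convergence.* By (5), $nF_{n,k}-G^{-1}$ lies between $-\frac{\tau}{n+\tau}G^{-1}$ and $\frac{\tau}{n-\tau}G^{-1}$. So does its average over $k$, which is $M_n-G^{-1}$. Hence, for $n>\tau$,
$$
\|nF_{n,k}-G^{-1}\|_2,\ \ \|M_n-G^{-1}\|_2\ \le\ \frac{\tau}{n-\tau}\|G^{-1}\|_2.\tag{6}
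$$
This proves both limits, with $M_\infty=G^{-1}=\mathcal A_C(W^\top)^{-1}$.

*Similarity.* The equation $WGW^\top=G$ says that $G^{-1/2}WG^{1/2}$ is orthogonal. So $S=G^{1/2}$ gives a factorization.

*Commutant formula.* For any factorization, put $B=S^{-1}GS^{-\top}\succ0$ and $Z=S^{-1}YS^{-\top}$. Since $S^{-1}W=QS^{-1}$, equation (3) becomes
$$
A=B+(Z-QZQ^\top),\qquad QBQ^\top=B.\tag{7}
$$
Thus $B$ commutes with $Q$. For any $X$ commuting with $Q$ we have $\langle QZQ^\top,X\rangle_F=\langle Z,Q^\top XQ\rangle_F=\langle Z,X\rangle_F$, so $A-B$ is orthogonal to $X$. Therefore $\bar A=B$, and $G^{-1}=S^{-\top}\bar A^{-1}S^{-1}$. $\square$

### A.3 Certificate

Let $LX=X-QXQ^\top$ on the real symmetric matrices, and let $\mathcal R$ be its range. In a unitary eigenbasis of $Q$, the map $L$ multiplies the $(i,j)$ entry by $1-\lambda_i\bar\lambda_j$. Each multiplier is zero or has modulus at least $\Delta$, and matrices in $\mathcal R$ vanish wherever the multiplier is zero. Hence $\|LX\|_F\ge\Delta\|X\|_F$ on $\mathcal R$. So $L:\mathcal R\to\mathcal R$ has an inverse $L^{-1}$, of norm at most $1/\Delta$.

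By (7), $A-\bar A\in\mathcal R$. Choose $Z=L^{-1}(A-\bar A)$, so that $\|Z\|_F\le n\delta_n/2$. Telescoping gives $A_n-\bar A=(Z-Q^nZQ^{-n})/n$, whose Frobenius norm is at most $\delta_n$.

Every symmetric $X$ satisfies $\pm X\preceq\|X\|_F\,I\preceq\|X\|_F\|\bar A^{-1}\|_2\,\bar A$. Since $S\bar AS^\top=G$,
$$
\pm SXS^\top\preceq\|X\|_F\|\bar A^{-1}\|_2\,G.\tag{8}
$$
The matrix $Y=SZS^\top$ solves (3), and (8) shows that $\tau=n\eta_n$ is an offset. Substitute this in (6) and use $\|M_\infty\|_2\le\|S^{-1}\|_2^2\|\bar A^{-1}\|_2$. $\square$

### A.4 Conditioning-free rate

Cyclicity of the trace gives the trace identity of [1, 2], namely $\operatorname{tr}M_n=\operatorname{tr}(C_n^{-1}C_n)=N$. So $\operatorname{tr}M_\infty=N$ as well. Take $S=G^{1/2}$. Then $A=M_\infty$, $\bar A=I$, and
$$
\|A-\bar A\|_F^2=\operatorname{tr}(M_\infty^2)-N\le N^2 .
$$
By Proposition 3.4, $2N/\Delta$ is an offset.

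Put $V=S\,\bigl(L^{-2}(A-\bar A)\bigr)S^\top$. Then $Y=V-TV$ solves (3), and $\pm V\preceq N\Delta^{-2}G$ by (8). Write $X_k=F_{n,k}^{-1}/n$, so that $M_n=n^{-1}\sum_{k<n}X_k^{-1}$. Summing (4) over $k$ gives
$$
\frac1n\sum_{k<n}(X_k-G)=\frac{T^{1-n}V-2TV+T^{n+1}V}{n^2}\preceq\varepsilon G,
\qquad \varepsilon=\frac{4N}{n^2\Delta^2}.
$$
Expanding $(X_k^{-1}-G^{-1})X_k(X_k^{-1}-G^{-1})\succeq0$ yields the usual tangent inequality for the inverse,
$$
X_k^{-1}\succeq G^{-1}-G^{-1}(X_k-G)G^{-1}.
$$
Averaging over $k$ gives $M_n\succeq(1-\varepsilon)M_\infty$.

Thus $M_n-M_\infty$ is the difference of the positive-semidefinite matrices $M_n-(1-\varepsilon)M_\infty$ and $\varepsilon M_\infty$. Each has trace $\varepsilon N$, so each lies between $0$ and $\varepsilon NI$. Their difference has norm at most $\varepsilon N$. $\square$

### A.5 Two-dimensional example

Here $W^2=-I$, so $T^2$ is the identity, and $TI=\operatorname{diag}(c,1/c)$. The matrices $G=(I+TI)/2$ and $Y=(I-G)/2$ solve (3), with $TY=-Y$. Direct calculation gives $G^{-1}=I+rE$ and $Y=\frac r2GE$, so $r$ is an offset. For odd $n$, (4) becomes $F_{n,k}^{-1}=nG+2(-1)^kY$, which is the first formula of §3.6.

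There are $(n+1)/2$ even lags and $(n-1)/2$ odd lags, so
$$
(M_n)_{11}=(1-r)\left(\frac{n+1}{2(n-r)}+\frac{n-1}{2(n+r)}\right)
=(1-r)+\frac{r(1-r^2)}{n^2-r^2}.
$$
The matrix $M_n-M_\infty$ is diagonal with trace zero, which gives the second formula. $\square$
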